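\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem*{question*}{Question}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\BL}{\mathcal{B}_\lambda}

\title[Hardness of autocorrelation inversion with rotations]{Worst-case hardness of third-order autocorrelation inversion in multi-target detection with rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Multi-target detection, autocorrelation analysis, bispectrum, NP-hardness, particle picking.}

\begin{document}

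\begin{abstract}
We study the recovery of a planar image from its rotationally averaged third-order autocorrelation. From a graph with some precolored vertices, we construct an autocorrelation whose preimages, up to rigid motion, correspond exactly to the proper three-colorings of the graph. It follows that inverting this invariant is NP-hard, even for band-limited images with no missing angular frequency below their highest one. We then consider noisy measurements containing well-separated rotated copies of such an image, assuming that the invariant determines the image stably. At noise level $\sigma$, and up to factors polynomial in the image size, $\sigma^6$ copies contain enough information, and they suffice for a polynomial-time algorithm that is told their locations. Without the locations, no polynomial-time algorithm achieves a small constant error for all such images from $\sigma^{8-\varepsilon}$ copies, unless $\mathrm{NP}=\mathrm{RP}$. The hard images are specially constructed and finely sampled, and the noise level grows polynomially with their size.
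\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $f:\R^2\to\R$ be an image supported on the unit disc. Write $f_\phi$ for its rotation by the angle $\phi$, and put $F_\phi(x)=f_\phi(x/n)$ for $x\in\Z^2$. In multi-target detection (MTD) with rotations, one observes
\begin{equation}\label{model}
M(x)=\sum_{j=1}^p F_{\phi_j}(x-x_j)+\sigma Z(x),\qquad x\in\{1,\dots,m\}^2,
\end{equation}
where the angles $\phi_j$ are uniform, the $Z(x)$ are standard Gaussian, and all of these are independent. The locations $x_j\in\{n+1,\dots,m-n\}^2$ are unknown. We call them \emph{admissible} if they are at least $4n$ apart and $pn^2/m^2\ge\gamma$, for a fixed density $\gamma>0$.

Bendory, Lan, Marshall, Rukshin and Singer \cite{source} proposed to recover $f$ through the invariant
\begin{equation}\label{SF}
S_F(x_1,x_2)=\frac1{4n^2}\,\E_\phi\sum_{x\in\Z^2}F_\phi(x)F_\phi(x+x_1)F_\phi(x+x_2),
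\end{equation}
which can be estimated from order $\sigma^6$ copies without locating any of them. For a one-dimensional analogue of \eqref{model}, they proved that the invariant can be inverted in closed form whenever no Fourier coefficient of the signal vanishes \cite[Theorem 3.2]{source}. In two dimensions they inverted it numerically, by non-convex least squares, and left the extension of their theorem for future work. We ask how much of that theorem can survive.

\begin{question*}
Suppose that $f$ is band-limited and has no missing angular frequency. Can $S_F$ be inverted in polynomial time? If, in addition, $S_F$ determines $f$ stably, can some polynomial-time method recover $f$ from order $\sigma^6$ copies?
\end{question*}

We show that in the worst case both answers are negative, unless $\mathrm{P}=\mathrm{NP}$ or $\mathrm{NP}=\mathrm{RP}$, respectively. In Section~\ref{sec:cont} we work with rapidly decaying images on the whole plane, and construct invariants whose preimages are exactly the three-colorings of a given graph (Theorem~\ref{thm:fiber}). In Section~\ref{sec:disc} we transfer the construction to band-limited images on a sufficiently fine pixel grid, and prove that inverting \eqref{SF} is NP-hard (Theorem~\ref{thm:np}).

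Section~\ref{sec:meas} treats algorithms that use the entire measurement, for $\gamma\le1/400$. For the images in the second half of the question, $n^{O(1)}\sigma^6$ copies suffice if one has either the locations or unlimited time. With neither, $n^K\sigma^{8-\varepsilon}$ copies do not suffice for any fixed $K$ and $\varepsilon>0$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:gap}). Thus the locations can be dispensable statistically and still matter computationally.

\section{Motivation and related work}

\subsection{Motivation}
MTD models the attempt to reconstruct small molecules from cryo-electron microscopy data without particle picking \cite{toward}. If the locations in \eqref{model} are revealed, the problem becomes multi-reference alignment (MRA). There, each third-order invariant is a single product of three expansion coefficients, and the phases can be found one frequency at a time \cite{ma}. Averaging over translations replaces these products by sums of products. We show that such sums can express arbitrary Boolean constraints.

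\subsection{Related work}
The invariant \eqref{SF} was inverted numerically in \cite{marshall,source,kreymer}, and \cite{marshall} suggests that the least squares landscape might be benign. Balanov, Kreymer and Bendory \cite{note} proved that order $\sigma^6$ copies are necessary, and conjectured a matching upper bound. Their proof reveals the locations, so it cannot separate MTD from MRA. Balanov, Bendory and Edidin \cite{rigid} showed, under a condition on the boundary values of the image, that rotational moments of order $d$ can be extracted from autocorrelations of order $d+2$. For $d=3$ this gives an explicit method at the rate $\sigma^{10}$. Guarantees for a continuous MTD model with translations are given in \cite{little}. We know of no earlier hardness result for inverting \eqref{SF}.

For MRA, spurious local minima are exhibited in \cite{fan}, and \cite{sparse} gives evidence, from the behavior of several algorithms, that sparse signals are hard to recover at the optimal sample size. Phase retrieval from general frames is NP-hard \cite{fickus}, but there the measurement vectors are part of the input, whereas the map \eqref{SF} is fixed. Hardness of inverting a statistic need not imply hardness of estimation from the raw data \cite{montanari}, which is why Section~\ref{sec:meas} needs a separate argument. Tradeoffs between time and sample size were derived from NP-hardness, for PAC learning, in \cite{blanc}.

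We borrow several tools. Encoding discrete choices by prescribed distances goes back at least to Saxe \cite{saxe}, and our angular frequencies form a Sidon set in the manner of Erd\H{o}s and Tur\'an \cite{et}. Moment matching is the standard route to lower bounds in MRA \cite{bnr}. To apply it to one dependent measurement, we combine Mat\'ern's point process \cite{matern}, Dobrushin's inductive argument for zero-free regions (see \cite{ss}), and Taylor truncation as in \cite{barvinok}. Protecting a witness by an error-correcting code is an idea from \cite{ks}.

\section{Continuous problem}\label{sec:cont}

We begin without a pixel grid or a support constraint, since the construction is then exact. For a real function $g\in L^1(\R^2)\cap L^\infty(\R^2)$, let
$$
s_g(x_1,x_2)=\E_\phi\int_{\R^2}g_\phi(x)g_\phi(x+x_1)g_\phi(x+x_2)\,dx .
$$
With $\hat g(\xi)=\int g(x)\ee^{-\ii x\cdot\xi}dx$, the Fourier transform of $s_g$ is
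$$
B_g(\xi_1,\xi_2)=\E_\phi\,\hat g_\phi(\xi_1)\hat g_\phi(\xi_2)\hat g_\phi(\xi_3),\qquad \xi_1+\xi_2+\xi_3=0 .
$$
We also use the second moment $C_g(\xi,\xi')=\E_\phi\,\hat g_\phi(\xi)\overline{\hat g_\phi(\xi')}$. We write $(\rho,\theta)$ for the polar coordinates of $\xi$, put $\zeta=\rho\ee^{\ii\theta}$, and expand $\hat g=\sum_\nu \hat g^{[\nu]}(\rho)\ee^{\ii\nu\theta}$. Finally, $\dist(g,f)$ is the infimum of $\|g\circ T-f\|_2$ over orientation-preserving rigid motions $T$. Unless indicated otherwise, $C$ denotes an absolute constant that may change from line to line.

\subsection{Images built from a graph}\label{sec:rings}
A \emph{precolored graph} $\Gamma$ is a simple graph with vertex set $V=\{1,\dots,q\}$, $q\ge2$, and edge set $E$, together with an independent set $V_0\subset V$ that meets every component and a map $c_0:V_0\to\Z_3$. A \emph{coloring} is an extension $c:V\to\Z_3$ of $c_0$. It is \emph{proper} if adjacent vertices have different colors. We also fix a nonempty set $U\subset V$, which matters only in Section~\ref{sec:meas}.

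Set
$$
Q=12q^3,\qquad N=11Q,\qquad R=100q^2,\qquad \rho_*=13RN,
$$
and give the vertex $i$ the frequency $\nu_i=4Q+4(2qi^2+i)\in(4Q,5Q]$. The sum $\nu_i+\nu_j$ determines $i+j$ modulo $2q$, hence $i+j$ and $i^2+j^2$, and hence the multiset $\{i,j\}$. Let
$$
H=\{(\nu_i+\nu_j)/2:\{i,j\}\in E\},
$$
which is a set of even integers in $(4Q,5Q]$.

The Fourier transforms of our images live on a central disc and on thin rings. Each ring $b$ has a frequency $\nu_b$ and a radius $\rho_b$, as follows.
$$
\begin{array}{l|c|l}
\text{ring } b&\nu_b&\rho_b\\ \hline
{[a]},\ a\in H& a& \text{in }[R,\,1.1R]\\
i\in V\setminus V_0&\nu_i&\text{in }[3R,\,3.1R]\\
e=\{i,j\}\in E&-\nu_i-\nu_j-1&\text{in }[5R,\,5.1R]\\
i\in V_0&\nu_i&\text{in }[7R,\,7.1R]\\
{[a]},\ a\in\{1,\dots,N\}\setminus H&a&6R(N+a)
\end{array}
$$
The rings in the last row are \emph{outer}, and the others are \emph{inner}. Each of the first four rows has at most $q^2$ rings, so we can take all radii to be distinct multiples of $10$. Let $w_b=1$ for $b\in U$, and $w_b=1/\rho_*$ for every other ring.

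Fix an explicit smooth even function $\chi:\R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-1/2,1/2]$. A \emph{ring image} is a real Schwartz function
\begin{equation}\label{ringimage}
f=f^\circ+\sum_b\bigl(h_b+\overline{h_b}\bigr),
\end{equation}
where
$$
\hat f^\circ=\chi(\rho/8),\qquad
\hat h_b=w_b\,u_b\,\chi(\rho-\rho_b)\,\ee^{\ii\nu_b\theta}\,(1+t_b\zeta/R).
$$
Its parameters are complex numbers with $|u_b|=1$ for all rings, $|t_b|=1$ for vertex and edge rings, and $t_{[a]}=0$. The set $\Omega_b$ of angular frequencies present on the ring $b$ is $\{\pm a\}$ if $b=[a]$, and $\{\pm\nu_b,\pm(\nu_b+1)\}$ otherwise.

The parameter $t_i$ will store the color of $i$. It acts like a small displacement of its ring, and the invariant sees an edge only through relative displacements. The phase $u_e$ hides the direction of $t_i-t_j$ and leaves its length visible. Two points of the unit circle are at distance $\sqrt3$ exactly when their ratio is $\omega^{\pm1}$, where $\omega=\ee^{2\pi\ii/3}$, and this is the constraint of three-coloring. The rings $[a]$ supply all angular frequencies up to $N$ and fix the remaining phases.

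\subsection{Invariant features}
Let $\mathcal I$ be the following list of functions of the parameters:
\begin{align}
&u_{[a]}u_{[a']}\overline{u_{[a+a']}},&& a\le a',\quad a,a',a+a'\in\{1,\dots,N\}\setminus H,\label{I1}\\
&u_{[a/2]}^2\overline{u_{[a]}},&& a\in H,\label{I2}\\
&u_{[\nu_i/2]}^2\overline{u_i},&& i\in V,\label{I3}\\
&u_{[\nu_i/2]}u_{[\nu_i/2+1]}\overline{u_it_i},&& i\in V_0,\label{I4}\\
&u_iu_ju_e(t_i-t_e),\quad u_iu_ju_e(t_j-t_e),&& e=\{i,j\}\in E,\ i<j.\label{I5}
\end{align}
In this section, $X\lesssim Y$ means $X\le q^CY$.

\begin{lemma}\label{lem:features}
\begin{enumerate}
\item[(i)] All ring images have the same $L^2$ norm $W$, and the same values $C_f(\xi,\xi')$ for $|\xi-\xi'|\le8$.
\item[(ii)] There are functions $B^0$ and $K_I$, independent of the parameters, such that $B_f=B^0+\sum_{I\in\mathcal I}\re(I(f)K_I)$. Here $B^0$ is the part of $B_f$ where some $|\xi_k|<8$.
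\item[(iii)] For any complex numbers $z_I$, we have $\max_I|z_I|\lesssim\|\sum_I\re(z_IK_I)\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two points in the support of $\hat f$ at distance at most $8$ lie on the same ring, or both in the central disc. The parameters therefore cancel in
$$
C_f(\xi,\xi')=\sum_\nu\hat f^{[\nu]}(\rho)\overline{\hat f^{[\nu]}(\rho')}\,\ee^{\ii\nu(\theta-\theta')}.
$$
This proves (i). Since $\hat f^\circ$ is radial, it also shows that $B^0$ is independent of the parameters.

For (ii), consider three rings, with repetitions allowed. They contribute to $B_f$ only if their radii satisfy the triangle inequalities up to an error of $3$, and some choice of one frequency from each ring sums to zero. There are four cases.

\emph{Three outer rings.} These give \eqref{I1}.

\emph{Two outer rings $[a],[a']$ and an inner ring $b$.} The radii force $|a-a'|\le1$, with equality only if $b\in V_0$. Inner frequencies exceed $1$ in absolute value, so $a+a'\in\Omega_b$. If $a\ne a'$, this gives \eqref{I4}. If $a=a'$, it gives \eqref{I2} or \eqref{I3}, unless $b=\{i,j\}$ is an edge. But then $2a=\nu_i+\nu_j$, so $a\in H$ and $[a]$ is not outer.

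\emph{One outer ring.} The triangle inequality fails.

\emph{Three inner rings.} Absolute frequencies lie in $(8Q,10Q+1]$ on edge rings, and in $(4Q,5Q+1]$ on the other inner rings. One of the three must be the sum of the other two, so exactly one ring is an edge $e=\{i,j\}$. If another is $[a]$ with $a\in H$, then the radii violate a triangle inequality by at least $0.8R$. So the other two are vertices $k,l$. Reducing modulo $4$ gives $\nu_k+\nu_l=\nu_i+\nu_j$, and thus $\{k,l\}=\{i,j\}$. The contribution is $2\re\E_\phi(\hat h_i)_\phi(\xi_1)(\hat h_j)_\phi(\xi_2)(\hat h_e)_\phi(\xi_3)$. As $\nu_i+\nu_j+\nu_e=-1$, only the terms linear in the $\zeta_k$ survive the average. Because $\zeta_1+\zeta_2+\zeta_3=0$, they depend on the parameters through
\begin{equation}\label{key}
u_iu_ju_e(t_i\zeta_1+t_j\zeta_2+t_e\zeta_3)=u_iu_ju_e\bigl((t_i-t_e)\zeta_1+(t_j-t_e)\zeta_2\bigr).
\end{equation}
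This gives \eqref{I5} and proves (ii). Part (iii) is proved in Appendix~\ref{app}.
\end{proof}

For any coloring $c$, let $f^c$ be the ring image with $u_{[a]}=u_i=1$ and $t_i=\omega^{c(i)}$, and with
$$
t_e=t_j,\qquad u_e=\begin{cases}\sqrt3/(t_i-t_j)&\text{if }c(i)\ne c(j),\\ 1&\text{otherwise,}\end{cases}
$$
for each edge $e=\{i,j\}$, $i<j$. Let $I^*$ be $1$ for the features \eqref{I1}--\eqref{I3}, $\omega^{-c_0(i)}$ for \eqref{I4}, and $\sqrt3$ and $0$ for the two features \eqref{I5}. Then $I(f^c)=I^*$, except that both features of a monochromatic edge vanish. Define $s_\Gamma$ to be the inverse Fourier transform of
$$
B_\Gamma=B^0+\sum_{I\in\mathcal I}\re(I^*K_I).
$$
Thus $s_{f^c}=s_\Gamma$ for every proper coloring, and $s_\Gamma$ can be written down without knowing whether one exists.

We can also reproduce $s_\Gamma$ on average, with a random image that is easy to sample. Take independently a uniformly random coloring $c$, not necessarily proper, a sign $\eta$ with mean $2/3$, and a variable $\tau$ equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. Obtain $f^*$ from $f^c$ by multiplying the edge rings by $\tau$ and all other rings by $\tau\eta$, leaving $f^\circ$ unchanged.

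\begin{lemma}\label{lem:surrogate}
We have $\E s_{f^*}=s_\Gamma$ and $\E\|f^*\|_2^2=W^2$. Moreover, $\E C_{f^*}(\xi,\xi')=C_f(\xi,\xi')$ for every ring image $f$ and $|\xi-\xi'|\le8$.
\end{lemma}

\begin{proof}
Since $\E\tau^2=1$, the norm, these second moments and $B^0$ are preserved on average. The features \eqref{I1}--\eqref{I4} are multiplied by $\tau^3\eta$, whose mean is $\frac32\cdot\frac23=1$. The features \eqref{I5} are multiplied by $\tau^3$, and each edge is properly colored with probability $2/3$ because $V_0$ is independent.
\end{proof}

\subsection{Recovery from invariant features}
The main step is to show that an arbitrary image whose invariant is close to $s_\Gamma$ must be close to one of the images $f^c$.

\begin{proposition}\label{prop:rigid}
There is an absolute constant $C_1$ with the following property. Let $g$ be real and bounded, with $\int(1+|x|^2)|g|<\infty$. Suppose that $0<\delta\le q^{-C_1}$ and
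\begin{equation}\label{close}
|s_g-s_\Gamma|(x_1,x_2)\le\delta\,(1+|x_1|+|x_2|)^{-7}\quad\text{for all }x_1,x_2 .
\end{equation}
Then $\Gamma$ has a proper coloring $c$ with $\dist(g,f^c)\lesssim\delta^{1/40}$.
\end{proposition}

\begin{proof}
Fix a ring image $f$ for reference. All radii $\rho$ below are at most $\rho_*$.

\emph{Step 1: second moments near the diagonal.}
By \eqref{close}, $B_g-B_\Gamma$ and its derivatives of order at most two are $O(\delta)$. In particular, $\mu=\hat g(0)$ satisfies $\mu^3=1+O(\delta)$. Translate $g$ so that $\nabla\hat g(0)=0$, and consider
$$
T(\xi,\xi')=B_g(\xi,-\xi')=\E_\phi\,\hat g_\phi(\xi)\overline{\hat g_\phi(\xi')}\,\hat g_\phi(\xi'-\xi).
$$
For $|\xi-\xi'|\le4$ we have $B_\Gamma(\xi,-\xi')=C_f(\xi,\xi')$. Evaluating $T$ and $\nabla_\xi\cdot\nabla_{\xi'}T$ at $\xi'=\xi$ therefore gives
\begin{align}
\mu\,\E_\phi|\hat g_\phi(\xi)|^2&=\E_\phi|\hat f_\phi(\xi)|^2+O(\delta),\label{mass}\\
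\mu\,\E_\phi|\nabla\hat g_\phi(\xi)|^2-\Delta\hat g(0)\,\E_\phi|\hat g_\phi(\xi)|^2&=\E_\phi|\nabla\hat f_\phi(\xi)|^2+O(\delta).\label{energy}
\end{align}
Taking $\xi=0$ shows that $\Delta\hat g(0)=O(\delta)$. Hence
\begin{equation}\label{sobolev}
\sum_\nu(1+\nu^2)|\hat g^{[\nu]}(\rho)|^2\lesssim1,
\end{equation}
and so $|\hat g|\lesssim1$ on the disc of radius $\rho_*$.

For $|\xi|\le4$, the right side of \eqref{energy} is $O(\delta)$. Integrating along rays gives $\E_\phi|\hat g_\phi(\xi)-1|^2=O(\delta)$ there. We may thus replace the last factor in $T$ by $1$, and obtain
\begin{equation}\label{local}
|C_g(\xi,\xi')-C_f(\xi,\xi')|\lesssim\delta^{1/2}\qquad\text{for }|\xi-\xi'|\le4 .
\end{equation}
Consequently, for at most eight points $\xi_k$ forming a set of diameter at most $4$, and coefficients $z_k=O(1)$,
\begin{equation}\label{transfer}
\Bigl|\,\E_\phi\Bigl|\sum_kz_k\hat g_\phi(\xi_k)\Bigr|^2-\E_\phi\Bigl|\sum_kz_k\hat f_\phi(\xi_k)\Bigr|^2\Bigr|\lesssim\delta^{1/2}.
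\end{equation}

\emph{Step 2: $g$ is close to a ring image.}
We claim that some ring image $g'$ satisfies
\begin{equation}\label{circles}
\E_\phi|\hat g_\phi(\xi)-\hat g'_\phi(\xi)|^2\lesssim\delta^{1/10}\qquad\text{for }|\xi|\le\rho_* .
\end{equation}
For $\rho\le4$ this was shown in Step 1. For $4\le\rho\le8$, apply \eqref{transfer} to $\hat g(\rho,\theta)-\chi(\rho/8)\hat g(4,\theta)$. On circles where $\hat f$ vanishes, use \eqref{mass}.

It remains to treat $|\rho-\rho_b|\le1$. Put $\alpha=\delta^{1/20}$, which is at most $1/(2\rho_*)$ if $C_1$ is large. For a polynomial $P(z)=\sum_kP_kz^k$,
$$
\E_\phi\Bigl|\sum_kP_k\,\hat g_\phi(\rho,k\alpha)\Bigr|^2=\sum_\nu|P(\ee^{\ii\nu\alpha})|^2\,|\hat g^{[\nu]}(\rho)|^2 .
$$
Take $P(z)=\prod_{\nu\in\Omega_b}(z-\ee^{\ii\nu\alpha})$. It has degree at most four, and the corresponding expression for $f$ is zero. Distinct integers $\nu,\nu'\in[-1/\alpha,1/\alpha]$ satisfy $|\ee^{\ii\nu\alpha}-\ee^{\ii\nu'\alpha}|\ge\alpha/2$. Using \eqref{transfer} for $|\nu|\le1/\alpha$ and \eqref{sobolev} for larger $|\nu|$, we get
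\begin{equation}\label{off}
\sum_{\nu\notin\Omega_b}|\hat g^{[\nu]}(\rho)|^2\lesssim\delta^{1/2}\alpha^{-8}+\alpha^2\lesssim\delta^{1/10}.
\end{equation}

Now let $\nu\in\Omega_b$. Every ring image satisfies $\hat f^{[\nu]}(\rho)=\kappa_\nu(\rho)\hat f^{[\nu]}(\rho_b)$, where $\kappa_\nu(\rho)$ is $\chi(\rho-\rho_b)$ or $\chi(\rho-\rho_b)\rho/\rho_b$. Use the polynomial $P(z)/(z-\ee^{\ii\nu\alpha})$ in the same way, first on $\hat g(\rho,\cdot)-\kappa_\nu(\rho)\hat g(\rho_b,\cdot)$ and then on $\hat g(\rho_b,\cdot)$. Keeping only the term of index $\nu$ for $g$ gives
$$
|\hat g^{[\nu]}(\rho)-\kappa_\nu(\rho)\hat g^{[\nu]}(\rho_b)|^2\lesssim\delta^{1/5},\qquad
|\hat g^{[\nu]}(\rho_b)|^2-|\hat f^{[\nu]}(\rho_b)|^2\lesssim\delta^{1/5}.
$$
The second bound is one-sided. However, by \eqref{mass} and \eqref{off}, the sum of these differences over $\Omega_b$ has absolute value $\lesssim\delta^{1/10}$, so each of them does too.

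Choose the parameters $u_b,t_b$ of $g'$ to match the phase of $\hat g^{[\nu_b]}(\rho_b)$ and, on vertex and edge rings, that of $\hat g^{[\nu_b+1]}(\rho_b)$. The phases at the opposite frequencies then match because both images are real. This proves \eqref{circles}.

Integrating \eqref{close} over $x_2$ at $x_1=0$ and using Lemma~\ref{lem:surrogate} gives $\mu\|g\|_2^2=W^2+O(\delta)$. Together with \eqref{mass}, this shows that the energy of $\hat g$ outside the disc of radius $\rho_*$ is $\lesssim\delta$. In particular, $\|g-g'\|_2\lesssim\delta^{1/40}$.

\emph{Step 3: reading the coloring.}
Both $B_{g'}$ and $B_\Gamma$ vanish unless all $|\xi_k|\le\rho_*$. On that set, \eqref{circles} and the bound $|\hat g|\lesssim1$ give $|B_{g'}-B_g|\lesssim\delta^{1/20}$. Write $\approx$ for equality up to an error $\lesssim\delta^{1/20}$. By Lemma~\ref{lem:features}(iii), $I(g')\approx I^*$ for every $I\in\mathcal I$.

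Rotations preserve the class of ring images and the features, so we may assume that $u_{[1]}=1$. The elements of $H$ are even and larger than $2$. Thus every $a\in\{2,\dots,N\}\setminus H$ can be written as $1+(a-1)$ or $2+(a-2)$ with both summands outside $H$. Induction using \eqref{I1}, in which the errors add, gives $u_{[a]}\approx1$ on the outer rings. Then \eqref{I2}--\eqref{I4} give $u_{[a]}\approx1$ on $H$, $u_i\approx1$ on $V$, and $t_i\approx\omega^{c_0(i)}$ on $V_0$.

On each edge, \eqref{I5} now gives $t_e\approx t_j$ and $u_e(t_i-t_j)\approx\sqrt3$. Hence $t_i/t_j\approx\omega^{\pm1}$. Following paths from $V_0$, we find a coloring $c$ with $t_i\approx\omega^{c(i)}$ for all $i$, and $c$ is proper if $C_1$ is large. All parameters of $g'$ are then $\approx$ those of $f^c$, which completes the proof.
\end{proof}

\begin{theorem}\label{thm:fiber}
Let $\Gamma$ be a precolored graph, and let $g$ be real and bounded with $\int(1+|x|^2)|g|<\infty$. Then $s_g=s_\Gamma$ if and only if $g$ agrees almost everywhere with a rigid motion of $f^c$, for a proper coloring $c$. This coloring is unique. The angular frequencies of each $f^c$ are exactly $-N,\dots,N$.
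\end{theorem}

\begin{proof}
We have seen that $s_{f^c}=s_\Gamma$ for proper $c$. For the converse, let $\delta\to0$ in Proposition~\ref{prop:rigid}: there are finitely many colorings, and each orbit is closed in $L^2$. A rigid motion taking $f^c$ to $f^{c'}$ fixes $f^\circ$, so it is a rotation. It also fixes the ring $[1]$, so it is the identity and $c=c'$. The last assertion holds by construction.
\end{proof}

\begin{example}
Let $\Gamma$ be a star with a precolored center and $q-1$ leaves. Then, up to rigid motion, exactly $2^{q-1}$ images as in Theorem~\ref{thm:fiber} have the invariant $s_\Gamma$. None of them has a missing angular frequency below $N$.
\end{example}

\section{Discrete problem}\label{sec:disc}

\subsection{Band-limited functions on the disc}
Let $\psi_{\nu,k}$ be the $L^2$-normalized multiple of $J_\nu(\lambda_{\nu,k}r)\ee^{\ii\nu\theta}$ on the unit disc, extended by zero, where $\lambda_{\nu,k}$ is the $k$th positive zero of $J_\nu$. As in \cite{source}, let $P_\lambda$ be the orthogonal projection onto the span of the $\psi_{\nu,k}$ with $\lambda_{\nu,k}\le\lambda$. For an integer $\lambda$, put
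$$
\BL=\{f\text{ real}:\ P_\lambda f=f,\ \|f\|_2\le1\}.
$$
By elliptic regularity, functions in $\BL$ are bounded by $\lambda^C$ and are $\lambda^C$-Lipschitz. From now on
$$
n=\lambda^A,
$$
where $A$ is any fixed integer larger than a suitable absolute constant. We regard $S_F$ as an array on $\mathcal X^2$, where $\mathcal X=\{-2n,\dots,2n-1\}^2$, and we write $G$ for the discretization of $g$.

We call $f\in\BL$ \emph{non-vanishing} if, for some $N\ge1$, its angular component of frequency $\nu$ has norm at least $1/\lambda$ when $|\nu|\le N$ and is zero when $|\nu|>N$. This is a quantitative analogue of the hypothesis in \cite[Theorem 3.2]{source}. We call $f$ \emph{stable} if
$$
g\in\BL\ \text{ and }\ \|S_G-S_F\|_\infty\le1/n\quad\Longrightarrow\quad\dist(g,f)\le1/\lambda .
$$

\subsection{Passing to the pixel grid}
We may assume that $q$ is as large as needed, by adding isolated precolored vertices. Put $\Lambda=q^{10}$ and $\lambda=\Lambda^2$, so that $\Lambda\ge q\rho_*$. Define
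$$
Df(x)=\frac{\Lambda}{2W}f(\Lambda x),\qquad \Pi f=P_\lambda\bigl(\chi(|\cdot|)\,Df\bigr).
$$
Both maps are linear and commute with rotations. There are at most $\rho_*$ rings, and $\|h_b\|_2^2\le Cw_b^2\rho_b$, so
\begin{equation}\label{norm}
C^{-1}\le W^2\le CR|U| .
\end{equation}
A quantity is \emph{negligible} if it is $O(n^{-k})$ for every fixed $k$, uniformly in $\Gamma$.

\begin{lemma}\label{lem:proj}
If $f$ is a ring image or a realization of $f^*$, then for every fixed $l$ the quantity $\sup_x(1+|x|)^l\,|\Pi f-Df|(x)$ is negligible.
\end{lemma}

\begin{proof}
This is proved in Appendix~\ref{app}.
\end{proof}

Define $S_\Gamma(x_1,x_2)=\frac14\,\E s_{Df^*}(x_1/n,x_2/n)$ on $\mathcal X^2$. By Lemma~\ref{lem:surrogate}, this array consists of rescaled samples of $s_\Gamma$.

\begin{lemma}\label{lem:grid}
\begin{enumerate}
\item[(i)] If $c$ is proper, then $\Pi f^c$ is a non-vanishing element of $\BL$, and its discretization $F^c$ has $\|S_{F^c}-S_\Gamma\|_\infty$ negligible.
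\item[(ii)] If $g\in\BL$ and $\|S_G-S_\Gamma\|_\infty\le2/n$, then $\dist(g,\Pi f^c)\le1/\lambda$ for some proper coloring $c$.
\end{enumerate}
In particular, if $c$ is the only proper coloring, then $\Pi f^c$ is stable.
\end{lemma}

\begin{proof}
The image $Df^c$ has norm $1/2$. By \eqref{norm}, each of its angular components with $|\nu|\le N$ has norm at least $(C\rho_*W)^{-1}\ge2/\lambda$, and the others vanish. A product of three translates of $(Df^c)_\phi$ has spectrum in the disc of radius $3\lambda<2\pi n$. By Poisson summation, its Riemann sum on $\Z^2/n$ equals its integral. Part (i) now follows from Lemma~\ref{lem:proj}.

For (ii), the Lipschitz bound gives $|4S_G(x_1,x_2)-s_g(x_1/n,x_2/n)|\le\lambda^C/n$. By Lemma~\ref{lem:proj}, the difference $\E s_{\Pi f^*}-\E s_{Df^*}$ is uniformly negligible even after multiplication by $(1+|x_1|+|x_2|)^7$. The functions $s_g$ and $\E s_{\Pi f^*}$ are $\lambda^C$-Lipschitz, vanish unless $|x_1|,|x_2|<2$, and agree to within $\lambda^C/n$ on the grid. Therefore
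$$
|s_g-\E s_{Df^*}|(x_1,x_2)\le\frac{\lambda^C}{n}(1+|x_1|+|x_2|)^{-7}.
$$
Undoing the dilation, we see that $D^{-1}g$ satisfies \eqref{close} with $\delta=\lambda^{C-A}$, where $C$ does not depend on $A$. For large $A$, Proposition~\ref{prop:rigid} gives a proper $c$ with $\dist(g,Df^c)\le1/(2\lambda)$, and Lemma~\ref{lem:proj} finishes the proof.
\end{proof}

\subsection{Computational complexity}

\begin{theorem}\label{thm:np}
Fix a sufficiently large integer $A$ and any integer $k\ge2$. Given $\lambda$ and a rational array $S$ on $\mathcal X^2$, with $n=\lambda^A$, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[(i)] Some non-vanishing $f\in\BL$ has $\|S_F-S\|_\infty<n^{-k}$.
\item[(ii)] Every $g\in\BL$ has $\|S_G-S\|_\infty>n^{-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Deciding whether a connected graph is three-colorable is NP-complete \cite{gjs}. Precolor one vertex to obtain $\Gamma$, and take $U=\{1\}$. The entries of $S_\Gamma$ are given by integrals, in a bounded number of variables, of explicit functions whose supports, values and first derivatives are polynomially bounded in $q$. Riemann sums therefore give, in time polynomial in $q$, a rational array $S$ with $\|S-S_\Gamma\|_\infty\le n^{-k}/2$. By Lemma~\ref{lem:grid}, case (i) holds if the graph is three-colorable, and case (ii) holds if it is not.
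\end{proof}

\begin{remark}[Least squares]
By Parseval's identity, the unbinned cost in \cite[\S5.1]{source} is a multiple of $\|S_G-S\|_2^2$. The minimum of this quantity over $\BL$ is at most $(4n)^4n^{-2k}$ in case (i), and exceeds $n^{-2}$ in case (ii). It is thus NP-hard to approximate the minimum within any fixed power of $n$.
\end{remark}

\begin{remark}[Nonzero coefficients]
The inequality in case (i) persists under small perturbations of $f$. Hence the theorem also holds if ``non-vanishing'' is replaced by the requirement that every coefficient $\langle f,\psi_{\nu,k}\rangle$ within the band limit be nonzero.
\end{remark}

\section{Algorithms and lower bounds for noisy measurements}\label{sec:meas}

An estimator receives $M,\lambda,\sigma$ and $p$, and returns the coefficients of an image $g$ with band limit at most $2\lambda$. It is \emph{efficient} if it is a randomized algorithm that runs in time polynomial in $m$ and reads its real inputs to polynomially many bits.

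\begin{theorem}\label{thm:gap}
Fix a sufficiently large integer $A$ and $0<\gamma\le1/400$. There are constants $K_0$ and $\varepsilon_0>0$ for which the following holds. Consider all instances of \eqref{model} in which $\lambda$ is sufficiently large, $n=\lambda^A$, $\sigma\ge1$, the locations are admissible, and $f\in\BL$ is non-vanishing and stable.
\begin{enumerate}
\item[(a)] An efficient estimator that is also given the locations achieves $\dist(g,f)\le1/\lambda$, with probability at least $1-1/n$, whenever $p\ge n^{K_0}\sigma^6$.
\item[(b)] An estimator with unrestricted running time achieves the same guarantee without the locations.
\item[(c)] Suppose that, for some constants $K$ and $\varepsilon>0$, an efficient estimator without the locations achieves $\dist(g,f)\le\varepsilon_0$, with probability at least $2/3$, whenever $p\ge n^K\sigma^{8-\varepsilon}$. Then $\mathrm{NP}=\mathrm{RP}$.
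\end{enumerate}
\end{theorem}

Parts (a) and (b) follow from the methods of \cite{ma} and \cite{source}. We include them to show that (c) is caused neither by poor conditioning nor by the rotations alone.

\subsection{Estimation at the rate \texorpdfstring{$\sigma^6$}{sigma\textasciicircum 6}}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(a)]
Write $f=\sum a_{\nu,k}\psi_{\nu,k}$. For each copy $j$, the sum $n^{-2}\sum_xM(x_j+x)\overline{\psi_{\nu,k}(x/n)}$ equals $a_{\nu,k}\ee^{\ii\nu\phi_j}+O(\lambda^C/n)$, plus Gaussian noise whose covariances are known and of size $O(\sigma^2)$. Average the products of at most three such sums over $j$, and subtract the Gaussian bias. By Chebyshev's inequality and a union bound, this estimates all of
$$
a_{0,k},\qquad a_{\nu,k}\overline{a_{\nu,k'}},\qquad a_{1,k}\,a_{\nu,k'}\,\overline{a_{\nu+1,k''}}
$$
to within $\lambda^C/n$, with the required probability, if $K_0$ is large.

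There are at most $\lambda$ indices $k$ for each $\nu$. So $\max_k|a_{\nu,k}|^2$ is at least $\lambda^{-3}$ for $1\le\nu\le N$, and is zero for $\nu>N$. We can thus identify $N$ and indices $k_\nu$ with $|a_{\nu,k_\nu}|^2\ge\lambda^{-3}/2$. Fix the rotation by taking $a_{1,k_1}>0$. The triple products give the phases of the $a_{\nu,k_\nu}$ successively, and the pair products give their moduli and the remaining coefficients. Phase errors add over $N\le\lambda$ steps, so the total error is at most $\lambda^C/n\le1/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(b)]
The invariant vanishes unless $|x_1|,|x_2|<2n$. For such lags, sum
$$
M(x)M(y)M(z)-\sigma^2\bigl(1_{x=y}M(z)+1_{x=z}M(y)+1_{y=z}M(x)\bigr)
$$
over all triples of pixels with $y=x+x_1$ and $z=x+x_2$, and divide by $4pn^2$. By separation, the result has mean $S_F(x_1,x_2)$. Each term has second moment at most $\lambda^C\sigma^6$, and terms more than $10n$ apart are independent. The variance is therefore at most $n^C\sigma^6/(\gamma p)$. For large $K_0$, all entries are within $1/(2n)$ of $S_F$ with the required probability. Return a $g\in\BL$ whose invariant is closest to this array in the maximum norm. Then $\|S_G-S_F\|_\infty\le1/n$, and stability applies.
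\end{proof}

\subsection{Simulating a measurement}
To prove (c), we must produce a measurement of $\Pi f^c$ without knowing $c$. We plant independent copies of $\Pi f^*$ instead, and show that the noise conceals the substitution.

Call a random array \emph{$L$-dependent} if its restrictions to any two sets at distance greater than $L$ are independent.

\begin{lemma}\label{lem:tv}
There is an absolute constant $C_2$ with the following property. Let $X$ and $X'$ be $L$-dependent real arrays on $\{1,\dots,m\}^2$, independent of $Z$, with entries bounded by $L$, and let $\log m\le L$. Put
$$
d_k(x)=\max\Bigl|\E\prod_{j=1}^kX(y_j)-\E\prod_{j=1}^kX'(y_j)\Bigr|,\qquad
r(x)=\sigma^{-4}+\sum_{k=1}^3\sigma^{-k}d_k(x),
$$
where the maximum is over pixels $y_1,\dots,y_k$ within distance $6L$ of $x$. If $\sum_xr(x)^2\le L^{-C_2}$, then the total variation distance between $X+\sigma Z$ and $X'+\sigma Z$ tends to zero as $L\to\infty$, uniformly in the other data.
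\end{lemma}

\begin{proof}
This is proved in Appendix~\ref{app}.
\end{proof}

Choose random locations as follows. Mark each point of $\{n+1,\dots,m-n\}^2$ independently with probability $1/(100n^2)$. Let $\mathcal Y$ be the set of marked points that have no other marked point at distance less than $4n$. For a proper coloring $c$, define
$$
X(x)=\sum_{y\in\mathcal Y}F^c_{\phi_y}(x-y),\qquad X'(x)=\sum_{y\in\mathcal Y}F^{*,y}_{\phi_y}(x-y),
$$
where the $\phi_y$ are independent uniform angles and the $F^{*,y}$ are discretizations of independent copies of $\Pi f^*$.

\begin{proposition}\label{prop:sim}
Fix $K$ and a rational $\varepsilon\in(0,1)$. Let $\sigma=n^J$ and $m=\lceil\sigma^{4-\varepsilon/4}\rceil$, where $J$ is a sufficiently large fixed integer. As $q\to\infty$:
\begin{enumerate}
\item[(i)] with probability $1-o(1)$, the set $\mathcal Y$ is admissible and $|\mathcal Y|\ge n^K\sigma^{8-\varepsilon}$;
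\item[(ii)] the total variation distance between $X+\sigma Z$ and $X'+\sigma Z$ is $o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
A marked point has fewer than $64n^2$ possible competitors, so it is kept with probability at least $0.36$. Thus $\E|\mathcal Y|\ge0.0036(m-2n)^2/n^2$. Membership in $\mathcal Y$ is $8n$-dependent, so the variance of $|\mathcal Y|$ is $O(m^2)$. It follows that $|\mathcal Y|\ge m^2/(400n^2)$ with probability $1-o(1)$. This gives (i) for large $J$.

For (ii), we apply Lemma~\ref{lem:tv} with $L=10n$. Each entry of $X$ or $X'$ depends only on the random choices within distance $5n$, and is at most $\lambda^C\le L$ in absolute value. For either array, let $\mu_k(x_1,\dots,x_k)$ be the $k$th moment of one randomly rotated copy centered at the origin. In both cases $\mu_1$ is the discretization of $\Pi f^\circ$, so $d_1=0$.

Suppose that $x$ is more than $70n$ from the boundary. The moments in $d_k(x)$ are then unchanged if the marking is performed on all of $\Z^2$, which makes $\mathcal Y$ stationary. Let $\pi_1=\mathbb P(0\in\mathcal Y)$ and $\pi_2(h)=\mathbb P(0,h\in\mathcal Y)$, and put
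\begin{align*}
\mathcal A_k(x_1,\dots,x_k)&=\sum_y\mu_k(x_1-y,\dots,x_k-y),\\
\mathcal A_{2,1}(x_1,x_2;x_3)&=\sum_y\mu_2(x_1-y,x_2-y)\,\mu_1(x_3-y).
\end{align*}
Group the factors of a moment according to the copy they come from. Apart from terms that involve only $\mu_1$ and the law of $\mathcal Y$, the second moment is $\pi_1\mathcal A_2$, and the third is
$$
\pi_1\mathcal A_3(x_1,x_2,x_3)+\sum_{\mathrm{cyclic}}\ \sum_{h\ne0}\pi_2(h)\,\mathcal A_{2,1}(x_1,x_2;x_3-h).
$$
Only $O(n^2)$ values of $h$ contribute.

By Lemma~\ref{lem:proj}, replacing $\Pi$ by $D$ changes $\mathcal A_2$, $\mathcal A_3$ and $\mathcal A_{2,1}$ by a uniformly negligible amount. Poisson summation then turns the sums over $y$ into integrals. Up to rescaling, their Fourier transforms are
$$
\E C_f(\xi,\xi),\qquad \E B_f(\xi_1,\xi_2),\qquad \hat f^\circ(\xi'-\xi)\,\E C_f(\xi,\xi'),
$$
with $f=f^c$ or $f=f^*$. Since $\hat f^\circ$ is supported in the disc of radius $8$, Lemma~\ref{lem:surrogate} shows that the two choices give the same three functions. Hence $d_2(x)$ and $d_3(x)$ are negligible.

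At the remaining $O(nm)$ pixels we use $d_2,d_3\le2L^3$. As $m$ is polynomial in $n$,
$$
\sum_xr(x)^2\le n^C\bigl(m^2\sigma^{-8}+m\sigma^{-4}\bigr)+\text{negligible}\le n^{C}\sigma^{-\varepsilon/4}.
$$
This is at most $L^{-C_2}$ when $J$ is large.
\end{proof}

\subsection{The lower bound}
We use two published results.
\begin{itemize}
\item If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$ \cite{vv}.
\item For an absolute constant $\beta>0$, binary strings can be encoded in polynomial time so that they can be decoded in polynomial time after any fraction at most $\beta$ of the encoded bits is changed \cite{spielman}.
\end{itemize}
We also need a reduction to coloring that preserves the number of solutions. Such reductions are known \cite{barbanchon}; here is a short one adapted to our conventions.

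\begin{lemma}\label{lem:gadget}
From a Boolean circuit, one can construct in polynomial time a precolored graph whose proper colorings are in bijection with the satisfying inputs. For each wire, the graph has a vertex whose color is the value of that wire.
\end{lemma}

\begin{proof}
Take precolored vertices $o_0,o_1,o_2$ with colors $0,1,2$. For each Boolean variable $x$, take a triangle $x^0,x^1,x^2$, and join $x^k$ to $o_{k+2}$, with indices modulo $3$. This triangle has exactly two proper colorings, namely $c(x^k)=k+x$ for $x\in\{0,1\}$.

An edge $x^0y^0$ imposes $y=\neg x$, and an edge from $x^0$ to $o_0$ or $o_1$ fixes $x$. The colors of $x^0,y^1,z^2$ are all distinct if $x=y=z$, and take exactly two values otherwise. A new vertex joined to these three therefore imposes that $x,y,z$ are not all equal, and its own color is then forced. Finally, $z=x\wedge y$ holds exactly when none of the triples $(\neg z,x,0)$, $(\neg z,y,0)$, $(z,\neg x,\neg y)$ is constant. Impose these constraints for every gate, and fix the output to be $1$.
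\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(c)]
We may assume that $\varepsilon\in(0,1)$ is rational. Take a formula with exactly one satisfying assignment. Form a circuit that evaluates the formula and also computes the encoding of its input on distinct wires. Let $\Gamma$ be the graph from Lemma~\ref{lem:gadget}, and let $U$ be the set of vertices representing those wires. The graph has a unique proper coloring $c$. By Lemma~\ref{lem:grid}, the image $f=\Pi f^c$ is non-vanishing and stable.

We first show that any estimate $g$ with $\dist(g,f)\le\varepsilon_0$ reveals the assignment. For $i\in U$, define $v_i$ by $\hat v_i=\chi(\rho-\rho_i)\ee^{\ii\nu_i\theta}\zeta/R$, and put $\tilde v_i=Dv_i/\|Dv_i\|_2$. The $\tilde v_i$ are orthonormal, and $\|v_i\|_2^2\ge R/C$. By \eqref{norm},
$$
\langle Df^c,\tilde v_i\rangle=a_i\,\omega^{c(i)},\qquad a_i=\frac{\|v_i\|_2}{2W}\ge\frac1{C\sqrt{|U|}} .
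$$
Suppose that $\|g\circ T-Df^c\|_2\le2\varepsilon_0$. Rounding the phase of $\langle g\circ T,\tilde v_i\rangle$ to the nearest power of $\omega$ gives $c(i)$, unless this inner product is in error by at least $a_i/2$. By Bessel's inequality, at most $C\varepsilon_0^2|U|$ colors are wrong. Fix $\varepsilon_0<1/8$ with $C\varepsilon_0^2\le\beta$. Decoding then yields the assignment.

To find $T$, note that $f$ and $g$ are supported on the unit disc and that $\|f\|_2=1/2+o(1)$. Only translations of length at most $2$ are therefore relevant. The gradient and the angular derivative of $Df^c$ have norm at most $\lambda$, so a net of rigid motions with mesh $\lambda^{-2}$ contains a suitable $T$. We try every element of the net, and test each decoded assignment on the formula.

Now take $\sigma$ and $m$ from Proposition~\ref{prop:sim}; both are polynomial in $q$. Given an array $M$, run the estimator once for each $p\in\{1,\dots,m^2\}$, stopping it at its time bound, and decode every output as above. For $M=X+\sigma Z$, condition on $\mathcal Y$ and consider the run with $p=|\mathcal Y|$. Proposition~\ref{prop:sim}(i) shows that the procedure finds the assignment with probability at least $2/3-o(1)$. By Proposition~\ref{prop:sim}(ii), the same holds for $M=X'+\sigma Z$.

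The latter array can be sampled from $\Gamma$ alone in polynomial time, up to total variation $o(1)$. Indeed, by Lemma~\ref{lem:proj} and numerical integration, we can sample $X'$ to within $m^{-2}$ in each entry. This changes the law of $X'+\sigma Z$ by $O(1/m)$. The required bits of the Gaussian entries can be sampled with exponentially small error. We have thus found the assignment with probability at least $1/2$ in polynomial time, and so $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{Discussion}
In the one-dimensional model of \cite{source}, a non-vanishing spectrum gives uniqueness, an explicit inverse, and the rate $\sigma^6$ together. In two dimensions these properties separate. The relation $\zeta_1+\zeta_2+\zeta_3=0$ in \eqref{key} removes one linear combination of three products that would be visible if the locations were known, and this loss is enough to encode graph coloring. Unless $\mathrm{NP}=\mathrm{RP}$, a guarantee of efficient recovery at the rate $\sigma^6$ must therefore assume more than non-vanishing and stability, for example that the image is random or randomly perturbed.

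Our results concern the worst case, and are consistent with the successful experiments in \cite{source}. The hard images have band limit $n^{1/A}$, and the noise level is a power of $n$; we make no claim for fixed $n$ as $\sigma\to\infty$. The exponent $8$ arises because our simulation matches three moments. We do not know whether it can be raised, or whether some fixed power of $\sigma$ suffices for efficient recovery of all non-vanishing stable images.

\begin{thebibliography}{99}

\bibitem{rigid} A.~Balanov, T.~Bendory, and D.~Edidin. Orbit recovery under the rigid motions group. arXiv:2512.07405, 2025.

\bibitem{note} A.~Balanov, S.~Kreymer, and T.~Bendory. A note on the sample complexity of multi-target detection. arXiv:2501.11980, 2025.

\bibitem{bnr} A.~S. Bandeira, J.~Niles-Weed, and P.~Rigollet. Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.}, 2:25--75, 2019.

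\bibitem{barbanchon} R.~Barbanchon. On unique graph 3-colorability and parsimonious reductions in the plane. \emph{Theoret. Comput. Sci.}, 319:455--482, 2004.

\bibitem{barvinok} A.~Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.

\bibitem{toward} T.~Bendory, N.~Boumal, W.~Leeb, E.~Levin, and A.~Singer. Toward single particle reconstruction without particle picking: Breaking the detection limit. \emph{SIAM J. Imaging Sci.}, 16(2):886--910, 2023.

\bibitem{source} T.~Bendory, T.-Y. Lan, N.~F. Marshall, I.~Rukshin, and A.~Singer. Multi-target detection with rotations. \emph{Inverse Probl. Imaging}, 17(2), 2023. arXiv:2101.07709.

\bibitem{sparse} T.~Bendory, O.~Mickelin, and A.~Singer. Sparse multi-reference alignment: sample complexity and computational hardness. arXiv:2109.11656, 2021.

\bibitem{blanc} G.~Blanc, C.~Koch, C.~Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

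\bibitem{et} P.~Erd\H{o}s and P.~Tur\'an. On a problem of Sidon in additive number theory, and on some related problems. \emph{J. London Math. Soc.}, 16:212--215, 1941.

\bibitem{fan} Z.~Fan, R.~R. Lederman, Y.~Sun, T.~Wang, and S.~Xu. Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM. arXiv:2107.01305, 2021.

\bibitem{fickus} M.~Fickus, D.~G. Mixon, A.~A. Nelson, and Y.~Wang. Phase retrieval from very few measurements. \emph{Linear Algebra Appl.}, 449:475--499, 2014.

\bibitem{gjs} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.}, 1:237--267, 1976.

\bibitem{kreymer} S.~Kreymer and T.~Bendory. Two-dimensional multi-target detection: An autocorrelation analysis approach. \emph{IEEE Trans. Signal Process.}, 70:835--849, 2022.

\bibitem{ks} R.~Kumar and D.~Sivakumar. Proofs, codes, and polynomial-time reducibilities. In \emph{IEEE Conference on Computational Complexity}, 1999.

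\bibitem{little} A.~Little, D.~Sanz-Alonso, M.~Sweeney, and R.~Yang. Functional multi-target detection via bispectrum inversion. arXiv:2605.31579, 2026.

\bibitem{ma} C.~Ma, T.~Bendory, N.~Boumal, F.~Sigworth, and A.~Singer. Heterogeneous multireference alignment for images with application to 2D classification in single particle reconstruction. \emph{IEEE Trans. Image Process.}, 29:1699--1710, 2019.

\bibitem{marshall} N.~F. Marshall, T.-Y. Lan, T.~Bendory, and A.~Singer. Image recovery from rotational and translational invariants. In \emph{ICASSP}, 2020. arXiv:1910.10006.

\bibitem{matern} B.~Mat\'ern. \emph{Spatial Variation}. Springer, second edition, 1986.

\bibitem{montanari} A.~Montanari. Computational implications of reducing data to sufficient statistics. arXiv:1409.3821, 2014.

\bibitem{saxe} J.~B. Saxe. Embeddability of weighted graphs in $k$-space is strongly NP-hard. In \emph{17th Allerton Conference on Communication, Control, and Computing}, 1979.

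\bibitem{ss} A.~D. Scott and A.~D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.}, 118:1151--1261, 2005.

\bibitem{spielman} D.~A. Spielman. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Trans. Inform. Theory}, 42:1723--1731, 1996.

\bibitem{vv} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.}, 47:85--93, 1986.

\end{thebibliography}

\appendix
\section{Technical lemmas}\label{app}

\subsection*{Proof of Lemma~\ref{lem:features}(iii)}
We start with an elementary fact. Let $\Phi(\theta)=\sum_jc_j\ee^{\ii k_j\cdot\theta}$ have at most six terms, with distinct $k_j\in\Z^3$ and $\|k_j\|_\infty\le1/h$. Then each $|c_j|$ is at most $(4/h)^5$ times the maximum of $|\Phi|$ on any coordinate cube of side $5h$, where $0<h\le1$. Indeed, for each $l\ne j$, choose a coordinate vector $v$ with $k_l\cdot v\ne k_j\cdot v$, and apply
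$$
\Phi\mapsto\Phi(\cdot+hv)-\ee^{\ii hk_l\cdot v}\,\Phi .
$$
This removes the term $l$, multiplies $|c_j|$ by at least $h/2$, and at most doubles the maximum on a box that is shorter by $h$ in one direction.

Now fix one of the triples of rings $b_1,b_2,b_3$ occurring in \eqref{I1}--\eqref{I5}. It carries one feature, or the two features of an edge, and no others. Its radii are integers that satisfy the strict triangle inequalities. By Heron's formula, the triangle with these sides has area at least $1/4$, so its circumdiameter $d$ satisfies $1\le d\le2\rho_*^3$.

For $\theta\in\R^3$, put $\zeta_k=r_k\ee^{\ii\theta_k}$, where
$$
r_1=d\sin(\theta_3-\theta_2),\qquad r_2=d\sin(\theta_1-\theta_3),\qquad r_3=d\sin(\theta_2-\theta_1).
$$
Then $\zeta_1+\zeta_2+\zeta_3=0$ identically. By the law of sines, $r_k=\rho_{b_k}$ for all $k$ at some point $\theta^0$. On the cube $\|\theta-\theta^0\|_\infty\le1/(4d)$, all three cutoffs $\chi(r_k-\rho_{b_k})$ equal $1$. Let $w=w_{b_1}w_{b_2}w_{b_3}\ge\rho_*^{-3}$.

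For \eqref{I1}--\eqref{I3}, the function $\sum_I\re(z_IK_I)$ equals $\pm2w\re(z_I\ee^{\ii k\cdot\theta})$ on this cube, for some $k\ne0$. For \eqref{I4} there is an extra factor $r_3/R\ge1$, which we divide out. For an edge, \eqref{key} gives
$$
\frac{2w}{R}\re\bigl(\ee^{\ii k\cdot\theta}(z\zeta_1+z'\zeta_2)\bigr),\qquad k=(\nu_i,\nu_j,\nu_e),
$$
where $z,z'$ are the numbers attached to its two features. This is a trigonometric polynomial with six distinct frequencies. Its coefficients at $k+(1,-1,1)$ and $k+(-1,1,1)$ have moduli $wd|z|/(2R)$ and $wd|z'|/(2R)$. In every case, the fact above with $h=1/(10dN)$ proves the claim.\qed

\subsection*{Proof of Lemma~\ref{lem:proj}}
The function $\hat f$ is supported in the disc of radius $\rho_*$, and its derivatives of order $k$ are bounded by $C_k\rho_*^k$. Integration by parts gives $|f(x)|\le C_k\rho_*^{k+2}|x|^{-k}$, and hence
$$
|Df(x)|\le C_k\lambda^2(q|x|)^{-k}.
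$$
This controls the difference between $Df$ and $u=\chi(|\cdot|)Df$, which is supported in $|x|\ge1/2$.

The derivatives of $Df$ of order $j$ have $L^2$ norm at most $C(\Lambda\rho_*)^j\le C(\lambda/q)^j$. By the Leibniz rule, $\|\Delta^ku\|_2\le C_k(\lambda/q)^{2k}$. Since $u$ is smooth and compactly supported in the open disc, it lies in the domain of every power of the Dirichlet Laplacian. Elliptic regularity and the Sobolev embedding give
$$
\|u-P_\lambda u\|_\infty\le C\|\Delta(u-P_\lambda u)\|_2\le C\lambda^{2-2k}\|\Delta^ku\|_2\le C_k\lambda^2q^{-2k},
$$
with norms taken on the disc. As $k$ is arbitrary, and $\lambda$ and $n$ are fixed powers of $q$, the lemma follows.\qed

\subsection*{Proof of Lemma~\ref{lem:tv}}
Let $\mathbb P$ and $\mathbb P'$ be the laws of $X/\sigma+Z$ and $X'/\sigma+Z$. The density of $\mathbb P$ relative to the law of $Z$ is $\mathcal L(1/\sigma,z)$, where
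$$
\mathcal L(s,z)=\E\prod_x(1+\varphi_x),\qquad \varphi_x=\exp\bigl(sX(x)z(x)-s^2X(x)^2/2\bigr)-1 .
$$
Define $\mathcal L'$ in the same way from $X'$. The hypothesis implies $m^2\sigma^{-8}\le L^{-C_2}$, so we may assume that $\sigma\ge2L^7$.

\emph{A zero-free disc.}
Let $\|z\|_\infty\le L$, and let $s$ be complex with $|s|\le L^{-7}$. Then $|\varphi_x|\le3L^{-5}$. Join two pixels if their distance is at most $L$, and write $Y^+$ for a set $Y$ together with its neighbors. Then $|Y^+|\le\ell|Y|$, where $\ell=9L^2$. Put $\Xi(S)=\E\prod_{x\in S}(1+\varphi_x)$. We claim that $\Xi(S)\ne0$ and
\begin{equation}\label{ratio}
|\Xi(S)/\Xi(S\setminus\{x\})-1|\le1/\ell\qquad\text{for }x\in S .
\end{equation}
Expand the product, and group the subsets that contain $x$ by the connected component $Y$ of $x$. By $L$-dependence,
$$
\Xi(S)-\Xi(S\setminus\{x\})=\sum_{\substack{x\in Y\subset S\\ Y\text{ connected}}}\E\Bigl[\prod_{y\in Y}\varphi_y\Bigr]\,\Xi(S\setminus Y^+).
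$$
By induction on $|S|$,
$$
|\Xi(S\setminus Y^+)/\Xi(S\setminus\{x\})|\le(1-1/\ell)^{-\ell|Y|}\le4^{|Y|}.
$$
Walking around a spanning tree shows that there are at most $\ell^{2(k-1)}$ connected sets of size $k$ containing $x$. So the left side of \eqref{ratio} is at most $\sum_{k\ge1}\ell^{2(k-1)}(12L^{-5})^k$, which is at most $1/\ell$ for large $L$. This proves the claim.

Adding the pixels one at a time, we see that $\log\mathcal L(s,z)$ is analytic in $s$ and bounded by $m^2$ on this disc. Let $Q_k(z)$ be its Taylor coefficients. By Cauchy's estimates,
$$
\Bigl|\log\mathcal L(1/\sigma,z)-\sum_{k=1}^7\sigma^{-k}Q_k(z)\Bigr|\le2m^2(L^7/\sigma)^8\le2L^{56-C_2}.
$$
The same holds for $\mathcal L'$, with coefficients $Q_k'$. Hence, if $C_2>56$, then uniformly for $\|z\|_\infty\le L$,
\begin{equation}\label{llr}
\log\frac{d\mathbb P}{d\mathbb P'}(z)=\Psi(z)+o(1),\qquad \Psi=\sum_{k=1}^7\sigma^{-k}(Q_k-Q_k').
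\end{equation}

\emph{Concentration.}
By the cumulant expansion, $Q_k$ is a sum, with bounded universal coefficients, of the terms
$$
\operatorname{cum}\bigl(X(x_1),\dots,X(x_a),X(y_1)^2,\dots,X(y_b)^2\bigr)\,z(x_1)\cdots z(x_a),\qquad a+2b=k .
$$
Such a cumulant vanishes unless its pixels form a connected set. For $k\le7$, they then lie within $6L$ of the first pixel, which we call $x$. The cumulant is a fixed polynomial in moments of order at most $k$. Therefore $\sigma^{-k}$ times the difference between its values for $X$ and $X'$ is at most $L^Cr(x)$ in absolute value.

It follows that $\Psi=\sum_x\Psi_x$, where $\Psi_x$ is a polynomial of degree at most seven in the entries within $6L$ of $x$, and the absolute values of its coefficients sum to at most $L^Cr(x)$. Under either law, $z$ is $L$-dependent and its entries have bounded moments of each fixed order. Thus the variance of $\Psi$ under either law is at most $L^C\sum_xr(x)^2$.

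Expanding a monomial of $\Psi_x$ in powers of $1/\sigma$ shows that its expectations under $\mathbb P$ and $\mathbb P'$ differ by at most $L^Cr(x)$. So the two expectations of $\Psi$ also differ by at most $L^C\sum_xr(x)^2$.

Let $\bar\Psi$ be the expectation of $\Psi$ under $\mathbb P$, and take $C_2$ large. By Chebyshev's inequality, the Gaussian tail bound and $\log m\le L$, the event
$$
\mathcal G=\{\|z\|_\infty\le L,\ |\Psi-\bar\Psi|\le1/L\}
$$
has probability $1-o(1)$ under both laws. By \eqref{llr}, $d\mathbb P/d\mathbb P'=\ee^{\bar\Psi+o(1)}$ on $\mathcal G$. Integrating over $\mathcal G$ forces $\bar\Psi=o(1)$. The likelihood ratio is therefore $1+o(1)$ on $\mathcal G$, and the total variation distance tends to zero.\qed

\end{document}
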